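# The best order of the sample size over all copulas in the inverse transform likelihood ratio method for concentrated rare events

Claude

*Autonomous unpublished manuscript*

**Abstract**

The inverse transform likelihood ratio method estimates the tail probability $l$ of an increasing loss by joining one-parameter beta marginals with a copula. We ask which copula should be used as $l\to0$ in a fixed dimension. A sampler is measured by the sample size needed for a given mean absolute relative error, with its parameters computed exactly. Under a concentration condition on the zero variance distribution, we find the smallest order of this sample size over all copulas, and construct a Gaussian copula attaining it. The order is $\log(1/l)$ for every increasing loss when the nominal copula is a tail dependent Gumbel or survival Clayton copula. It is $\sqrt{\log(1/l)}$ for a class of light-tailed Weibull sums under Gaussian copulas with nonnegative correlations. For these sums, the cross entropy optimal correlation matrix approaches rank one and has entries close to $-1$, whereas the existing two-step fit sends every correlation to $+1$ and needs the order $\log(1/l)$. In each dimension $d\ge3$, we also give an increasing loss for which the two-step fit is much slower than the crude Monte Carlo simulation.

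**Keywords:** importance sampling, Gaussian copula, cross entropy method, tail dependence, hazard rate twisting, rare event simulation

## 1. Introduction

Aggregate losses in insurance, finance and reliability are often increasing functions of dependent random variables. Their tail probabilities are usually estimated by importance sampling. For one variable, the inverse transform likelihood ratio method of Kroese and Rubinstein (2004) replaces the underlying uniform variable by a beta variable. With one beta parameter fixed at 1, this is the hazard rate twisting of Juneja and Shahabuddin (2002). For several variables, one also has to choose the dependence of the samples.

Park *et al.* (2024) joined these beta marginals with a Gaussian copula. Since the joint cross entropy problem is difficult, they fitted the marginals first, and then rescaled the second moment matrix of the normal scores to a correlation matrix. They called the result pseudo-optimal and studied the termination of their iteration. They also expected the method to become inefficient under strong tail dependence, for which they suggested sampling from a tail dependent copula.

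Efficiency results are available for other samplers. Chan *et al.* (2011) studied cross entropy parameters in product families, and Bai *et al.* (2023) showed that the polynomial degree of the relative error of exponential tilting can grow with the dimension. For copula models, Arbenz *et al.* (2015) used mixtures of conditioned nominal copulas, and Cheng *et al.* (2025) proved the efficiency of exponential tilting for simple events. Deo and Murthy (2021) obtained logarithmic efficiency for asymptotically homogeneous losses. Beh and Morio (2026) fitted the marginals and the copula nonparametrically.

The closest sharp analysis is that of Li *et al.* (2026), for smooth events of Gaussian inputs with one nondegenerate dominating point. They showed that the mean shift needs a sample size of order $\sqrt{\log(1/l)}$, and that a non-Gaussian sampler built from the curvature of the event needs a bounded one. Their samplers have unrestricted marginals. To our knowledge, it has not been determined how much the choice of the copula can achieve with hazard rate twisted marginals.

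In this paper, we answer this question when the zero variance distribution is concentrated in one thin slab. We show that no copula improves on the best Gaussian copula by more than a constant factor, and we give an explicit construction. Table 1 shows the resulting orders. The best exponents do not depend on the dimension.

Table 1: Orders of the sample size, where $s=\log(1/l)$. The first column of orders covers the independence copula and the Gumbel and survival Clayton copulas with fixed parameters.

| Problem | Fixed copula | Pseudo-optimal | Proposed | Any copula |
|---|---|---|---|---|
| Tail dependent models of Theorem 4, any increasing loss | at least $s^d$ | $s$ | $s$ | at least $s$ |
| Weibull sums of Theorem 5 | at least $s^{(d+1)/2}$ | $s$ | $s^{1/2}$ | at least $s^{1/2}$ |

The first row shows that, by our criterion, the expected loss of efficiency does not occur in these models. The second row includes the numerical example of Park *et al.* (2024). There the optimal sampler splits the components into two groups that move in opposite directions, although all nominal correlations are positive.

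Section 2 states the problem and the proposed scheme. Section 3 gives the general theorems. Section 4 verifies their assumption in the two classes of models and presents a loss for which the pseudo-optimal parameter fails. Section 5 contains concluding remarks.

## 2. Method

### 2.1. Problem statement

Let $X$ be a random vector of fixed dimension $d\ge2$, with continuous marginal cdfs $F_i$ that are strictly increasing on their supports. Its copula $C_0$ is assumed to have a density. For a loss $L$ that is nondecreasing in each component, we want to estimate the probability $l$ of $\{L(X)>\gamma\}$.

We work with the standard exponential variables $Y_i=-\log(1-F_i(X_i))$, and denote their joint pdf by $f$. The event becomes $\{Y\in A\}$ for an increasing set $A\subset(0,\infty)^d$. The zero variance pdf is $\pi=f1_A/l$. Unless another pdf is indicated, $E$, $\mathrm{Cov}$, the $L^2$ norm $\|\cdot\|_2$ and the differential entropy $H$ refer to $\pi$. We put $\mu=EY$ and $s=\log(1/l)$.

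Giving $F_i(X_i)$ the beta distribution with parameters $1$ and $1/\psi_i$ is the same as making $Y_i$ exponential with mean $\psi_i$. Let $\mathcal C$ be the set of all pdfs $g$ that have exponential marginals with arbitrary means and are positive wherever $\pi$ is. Thus the copula of $g\in\mathcal C$ is unrestricted. Independent samples from $g$ give the estimator

$$\hat l_N=\frac1N\sum_{k=1}^N 1_A(Y^{(k)})\frac{f(Y^{(k)})}{g(Y^{(k)})}.\tag{2.1}$$

We fix $\varepsilon\in(0,1)$, write $W=\pi/g$, and define the Kullback-Leibler divergence and the required sample size by

$$D(g)=E\log W,\qquad N_\varepsilon(g)=\min\left\{N:E_g\big|\hat l_N/l-1\big|\le\varepsilon\right\}.$$

This error criterion is that of Chatterjee and Diaconis (2018).

All limits are taken along a sequence of problems with $s\to\infty$. The letters $c$ and $K$ denote positive constants that do not depend on the position in the sequence and may change from line to line. We write $a\asymp b$ if $cb\le a\le Kb$ eventually.

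### 2.2. The Gaussian copula and the pseudo-optimal parameter

Let $\Phi$ and $\phi$ be the standard normal cdf and pdf. We define

$$h(z)=-\log(1-\Phi(z)),\qquad \zeta=h^{-1},\qquad r=h'/h,\qquad \chi(t)=t-1-\log t .$$

We use the standard facts that $h\ge\Phi$, $h'\ge\phi$ and $0<h''<1$ (Sampford, 1953), and that $h(z)\sim z^2/2$, $h'(z)\sim z$ and $h''(z)\to1$ as $z\to\infty$. Since $(\log h')''=h''-1<0$, the function

$$1/r(z)=\int_0^\infty \frac{h'(z-u)}{h'(z)}\,du$$

is strictly increasing. Hence $r$ decreases strictly, and its limits are $r(-\infty)=\infty$ and $r(\infty)=0$.

Let $\theta=(\psi,R)$, where $\psi\in(0,\infty)^d$ and $R$ is a positive definite correlation matrix. We denote by $g_\theta\in\mathcal C$ the pdf under which the normal scores

$$Z_i=\zeta(Y_i/\psi_i),\qquad i=1,\dots,d,$$

follow $N(0,R)$. We put $m=EZ$, $\Gamma=\mathrm{Cov}(Z)$ and $\Sigma=\Gamma+mm^T$. These moments under $\pi$ depend on $\psi$ only.

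A sequence of parameters is called *near-optimal* if $D(g_\theta)\le\inf_{\theta'}D(g_{\theta'})+O(1)$. This includes the exact solution of the cross entropy problem whenever it exists. The *pseudo-optimal* parameter $\tilde\theta$ is given by

$$\psi=\mu,\qquad R=S^{-1}\Sigma S^{-1},\qquad S=\mathrm{diag}\big(\Sigma_{11}^{1/2},\dots,\Sigma_{dd}^{1/2}\big).\tag{2.2}$$

It is the parameter in Equations (2.29) and (2.32) of Park *et al.* (2024), followed by their normalization, with weighted averages replaced by expectations. Such a normalization need not maximize the likelihood over correlation matrices (Hernández *et al.*, 2014).

### 2.3. The proposed scheme

An exponential marginal with mean of order $s$ also has a spread of order $s$, so it is much wider than a concentrated target. A nearly singular copula can confine this excess to one curve. We choose the marginals so that the curve passes through $\mu$, and leave one parameter free to turn it along the boundary of $A$.

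Let $v\in\{-1,1\}^d$ have exactly one negative component, and let $\xi\in\mathbb R$. We set

$$\psi_i=\frac{\mu_i}{h(v_i\xi)},\qquad w_i=v_i\sqrt{1-\Gamma_{ii}},\qquad R=\Gamma+ww^T,\tag{2.3}$$

where $\Gamma$ is computed with this $\psi$. If all $\Gamma_{ii}\le1$, then $R$ is a positive definite correlation matrix, and we call $(\psi,R)$ a candidate. We also count $(\mu,I_d)$ as a candidate. The proposed parameter $\theta^\circ$ is any candidate whose divergence is within 1 of the infimum over the candidates.

Algorithm 1 is the sample version. It consists of $d$ one-dimensional searches and uses no derivative of the loss. The theorems below concern $\theta^\circ$ itself, and do not count the cost or the error of the pilot run.

---

**Algorithm 1:** The proposed scheme

**Require:** pilot samples in $A$ weighted by their likelihood ratios, sample size $N$

**Ensure:** an estimate of $l$

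1. Form the candidates, using weighted sample moments for $\mu$ and $\Gamma$.
2. Select the candidate $\theta=(\psi,R)$ with the largest weighted average of $\log g_\theta$.
3. Generate $N$ vectors $Z$ from $N(0,R)$, and set $Y_i=\psi_ih(Z_i)$.
4. Return the estimator (2.1) with $g=g_\theta$.

---

## 3. Optimality of the proposed scheme

In this section, we assume that $\pi$ essentially fills a slab of thickness 1 and width $\omega$, where $1\le\omega\le\sqrt s$.

**Condition S($\omega$).** There are vectors $y^0$ and $n$, which may depend on $s$, with the following properties.

- (S1) For each $i$, $y_i^0\asymp s$, $\|Y_i-y_i^0\|_2=O(\omega)$ and $\|\chi(Y_i/y_i^0)\|_2=O(1/s)$.
- (S2) The vector $n$ is nonnegative and bounded, at least two of its components are bounded away from 0, and $\|n^T(Y-y^0)\|_2=O(1)$.
- (S3) $H(Y)\ge(d-1)\log\omega-O(1)$.

These properties remain true with $\mu$ in place of $y^0$, since $\mu-y^0=O(\omega)$ and $\chi(ab)=\chi(a)+\chi(b)+(a-1)(b-1)$. We take $y^0=\mu$ throughout this section.

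We first convert divergences into sample sizes without losing more than a constant factor. The argument is a variant of that of Chatterjee and Diaconis (2018). For every set $B$ and every $a>0$,

$$2\{\pi(B)-Ng(B)\}\le E_g\big|\hat l_N/l-1\big|\le\sqrt{a/N}+2\pi(W>a).\tag{3.1}$$

To see the upper bound, split $W$ at $a$. Under $g$, the lower part has second moment at most $a$, and the upper part has mean $\pi(W>a)$. For the lower bound, the middle term equals $2\{1-E_g\min(1,\hat l_N/l)\}$. Distinguishing whether some sample falls in $B$ gives $E_g\min(1,\hat l_N/l)\le Ng(B)+\pi(B^c)$.

**Lemma 1.** *Let $M\ge1$. Suppose that a function $\tau\ge0$ satisfies $E\tau=O(1)$ and $E_ge^{-\tau}=O(1/M)$. Then $D(g)\ge\log M-O(1)$ and $N_\varepsilon(g)\ge cM$. If also $D(g)\le\log M+O(1)$, then $N_\varepsilon(g)\asymp M$.*

**Proof:** For a large constant $K$, the set $B=\{\tau\le K\}$ has $\pi(B)\ge3/4$ and $g(B)=O(1/M)$. Equation (3.1) gives $N_\varepsilon(g)\ge cM$.

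Next, $\log_+(M/W)\le\tau+Me^{-\tau}/W$, and the right side has bounded expectation under $\pi$. This gives the lower bound on $D(g)$. Under the additional assumption, it also gives $E\log_+(W/M)=O(1)$. By Markov's inequality, $\pi(W>KM)\le\varepsilon/4$ for a large constant $K$. Equation (3.1) with $a=KM$ completes the proof. □

The next lemma describes the normal scores for all marginals of the relevant scale.

**Lemma 2.** *Suppose that S($\omega$) holds and that $\psi_i\asymp s$ for each $i$. Let $z_i=\zeta(\mu_i/\psi_i)$ and $\nu_i=n_i\mu_ir(z_i)/s$. Then*

$$m=z+O(1/s),\qquad \mathrm{tr}\,\Gamma=O(\omega^2/s^2),\qquad \nu^T\Gamma\nu=O(s^{-2}),\tag{3.2}$$

$$x^T\Gamma^{-1}x\le K\left\{s^2(\nu^Tx)^2+(s/\omega)^2|x|^2\right\},\qquad x\in\mathbb R^d.\tag{3.3}$$

*Moreover, uniformly in $R$,*

$$2D(g_\theta)=\log\frac{\det R}{\det\Gamma}+\mathrm{tr}(R^{-1}\Gamma)-d+m^TR^{-1}m+O(1).\tag{3.4}$$

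**Proof:** For $z$ in a compact interval,

$$\big|\zeta(h(z)t)-z-(t-1)/r(z)\big|\le K\chi(t),\qquad t>0.\tag{3.5}$$

On $[1/2,2]$ this is Taylor's formula. Elsewhere, it follows from $\chi(t)\ge c(1+t+|\log t|)$ and $|\zeta(x)|\le K(1+x+|\log x|)$. Taking $t=Y_i/\mu_i$, we obtain

$$Z_i=z_i+\frac{Y_i-\mu_i}{\mu_ir(z_i)}+\delta_i,\qquad\|\delta_i\|_2=O(1/s).$$

Together with (S1) and (S2), this proves Equation (3.2).

Note that $|\nu|\asymp1$. Let $P$ be the orthogonal projection onto $\nu$, and let $\Lambda=s^{-2}\{P+\omega^2(I_d-P)\}$. Equation (3.2) gives $\mathrm{tr}(\Lambda^{-1}\Gamma)=O(1)$. By (S3) and the bound $h'(z)\le1+|z|$,

$$H(Z)=H(Y)-\sum_i\log\psi_i-\sum_iE\log h'(Z_i)\ge\tfrac12\log\det\Lambda-O(1).$$

The normal distribution maximizes the entropy for a given covariance, so $H(Z)\le\frac12\log\det(2\pi e\Gamma)$. Hence $\det(\Lambda^{-1}\Gamma)\ge c$. Since the trace is bounded, all eigenvalues of $\Lambda^{-1}\Gamma$ are of order 1. This proves Equation (3.3), and shows that $H(Z)=\frac12\log\det\Gamma+O(1)$.

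Finally, computing the divergence in the variable $Z$ gives

$$2D(g_\theta)=-2H(Z)+\log\det(2\pi R)+E\big[Z^TR^{-1}Z\big],$$

from which Equation (3.4) follows. □

We can now compare the proposed Gaussian copula with all copulas.

**Theorem 1.** *Suppose that S($\omega$) holds.*

*(i) Uniformly in $g\in\mathcal C$, we have $D(g)\ge\log(s/\omega)-O(1)$ and $N_\varepsilon(g)\ge cs/\omega$.*

*(ii) The parameter $\theta^\circ$ is near-optimal, and every near-optimal $\theta$ satisfies*

$$D(g_\theta)=\log(s/\omega)+O(1),\qquad N_\varepsilon(g_\theta)\asymp s/\omega .$$

**Proof:** Let $\tau=|Y_1-\mu_1|/\omega$, so that $E\tau=O(1)$. An exponential pdf with any mean is at most $1/y$ at the point $y$. Splitting the integral at $\mu_1/2$, we have

$$E_ge^{-\tau}\le e^{-\mu_1/(2\omega)}+4\omega/\mu_1=O(\omega/s).$$

Lemma 1 gives (i). By the same lemma, (ii) follows once we find a candidate with $D(g_\theta)\le\log(s/\omega)+O(1)$.

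Let $n_j$ be a largest component of $n$, and let $v$ have its negative component at $j$. By (S2), both $p_-=n_j\mu_j$ and $p_+=\sum_{i\ne j}n_i\mu_i$ are of order $s$. The ratio $r(\xi)/r(-\xi)$ decreases continuously from $\infty$ to 0. Thus the equation $p_+r(\xi)=p_-r(-\xi)$ has a solution $\xi$, which stays bounded.

For this pair $(v,\xi)$, Lemma 2 applies with $z=\xi v$ and $\nu^Tv=0$. Since $\Gamma_{ii}=O(1/s)$, Equation (2.3) defines a candidate for large $s$, and $w=v+O(1/s)$. Therefore $\nu^Tw=O(1/s)$, and Equation (3.3) gives

$$\det R/\det\Gamma=1+w^T\Gamma^{-1}w=O(s^2/\omega^2).$$

From $R=\Gamma+ww^T$ we have $\mathrm{tr}(R^{-1}\Gamma)\le d$ and $w^TR^{-1}w\le1$. Since $m-\xi w=O(1/s)$, Equation (3.3) also gives

$$m^TR^{-1}m\le2\xi^2+2(m-\xi w)^T\Gamma^{-1}(m-\xi w)=O(1).$$

Substitution into Equation (3.4) yields the required bound. □

The construction uses correlations close to $-1$. The following theorem shows that they cannot be avoided when the slab is wide.

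**Theorem 2.** *Suppose that S($\omega$) holds with $\omega\to\infty$, and let $\theta=(\psi,R)$ be near-optimal. Then $\psi_i\asymp s$ for each $i$. Every limit point $(\bar\mu,\bar n,\bar\psi,\bar R)$ of $(\mu/s,n,\psi/s,R)$ satisfies*

$$\bar R=vv^T,\qquad\bar\psi_i=\bar\mu_i/h(v_i\xi),$$

*where $v\in\{-1,1\}^d$ has components of both signs and $\xi$ is the unique solution of*

$$\sum_{i=1}^d v_i\bar n_i\bar\mu_i\,r(v_i\xi)=0.\tag{3.6}$$

*In particular, $R_{12}\to-1$ when $d=2$.*

**Proof:** Passing to a marginal does not increase the divergence, and (S1) gives $H(Y_i)\le\log\omega+O(1)$. Hence

$$D(g_\theta)\ge\log\psi_i+\mu_i/\psi_i-H(Y_i)\ge\log(s/\omega)+\chi(\mu_i/\psi_i)-O(1).$$

By Theorem 1, $\chi(\mu_i/\psi_i)$ is bounded. Thus $\psi_i\asymp s$, and Lemma 2 applies.

Let $\lambda_1\ge\dots\ge\lambda_d$ be the eigenvalues of $\Gamma^{-1}R$, and let $\rho_1\ge\dots\ge\rho_d$ be those of $R$. Equation (3.4) and Theorem 1 give

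$$\sum_j\chi(1/\lambda_j)+m^TR^{-1}m\le2\log(s/\omega)+O(1).\tag{3.7}$$

By Equation (3.2) and the Courant-Fischer formula, $\lambda_j\ge c(s/\omega)^2\rho_j$. Since $\rho_1\ge1$, the first term in Equation (3.7) is already at least $2\log(s/\omega)-O(1)$. All terms are nonnegative, so

$$\lambda_1=O(s^2/\omega^2),\qquad\lambda_2=O(1),\qquad m^TR^{-1}m=O(1).$$

It follows that $\rho_2\to0$. Thus $\bar R$ is a correlation matrix of rank one, which means $\bar R=vv^T$ for a sign vector $v$.

We now work along the convergent subsequence. For $x$ orthogonal to $v$, we have $(x^Tm)^2\le(x^TRx)(m^TR^{-1}m)\to0$. Hence the common limit of $m$ and $z$ is $\xi v$ for some $\xi$, which gives the formula for $\bar\psi$. Finally,

$$\nu^TR\nu\le\lambda_1\,\nu^T\Gamma\nu=O(\omega^{-2})\to0,$$

and the limit of this relation is Equation (3.6). As $\bar n$ is nonnegative and nonzero, $v$ takes both signs on its support. The left side of Equation (3.6) is strictly decreasing in $\xi$, which proves the uniqueness. □

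We next consider the pseudo-optimal parameter and the use of a fixed copula.

**Theorem 3.** *Suppose that S($\omega$) holds.*

*(i) All correlations of $\tilde\theta$ converge to $+1$. Moreover, $D(g_{\tilde\theta})=\log s+O(1)$ and $N_\varepsilon(g_{\tilde\theta})\asymp s$.*

*(ii) Fix a copula whose pdf $g_1$ with standard exponential marginals satisfies $\sup_y y_1\cdots y_d\,g_1(y)<\infty$. Every $g\in\mathcal C$ with this copula has $N_\varepsilon(g)\ge cs^d/\omega^{d-1}$.*

**Proof:** (i) Let $z_0=\zeta(1)\approx0.337$. For $\psi=\mu$, Lemma 2 gives $\Sigma=z_0^2\mathbf 1\mathbf 1^T+O(1/s)$. Thus $S=z_0I_d+O(1/s)$ and $R\to\mathbf 1\mathbf 1^T$. By Equation (3.3), $\Sigma^{-1}\preceq\Gamma^{-1}\preceq Ks^2I_d$. Therefore

$$\frac{\det R}{\det\Gamma}=\frac{1+m^T\Gamma^{-1}m}{(\det S)^2}=O(s^2),$$

$$E\big[Z^TR^{-1}Z\big]=E\big[(SZ)^T\Sigma^{-1}SZ\big]\le2z_0^2d+Ks^2E|(S-z_0I_d)Z|^2=O(1).$$

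Equation (3.4) gives $D(g_{\tilde\theta})\le\log s+O(1)$.

Let $\tau=s|\nu^T(Z-m)|$. By Equation (3.2), $E\tau=O(1)$. Under $g_{\tilde\theta}$, the variable $\nu^TZ$ is normal with variance $(\nu^T\mathbf 1)^2+o(1)\ge c$, because $\nu\ge0$. Its pdf is thus bounded, and the expectation of $e^{-\tau}$ under $g_{\tilde\theta}$ is $O(1/s)$. We apply Lemma 1 with $M=s$.

(ii) By scaling, $g(y)\le K/(y_1\cdots y_d)$ for all values of the means. Let $\tau=|n^T(Y-\mu)|+|Y-\mu|/\omega$, so that $E\tau=O(1)$. Separating the set where some $y_i<\mu_i/2$, we have

$$E_ge^{-\tau}\le e^{-cs/\omega}+Ks^{-d}\int_{\mathbb R^d}e^{-\tau}\,dy=O(\omega^{d-1}/s^d).$$

Lemma 1 completes the proof. □

## 4. Examples

### 4.1. Tail dependent copulas

We write $y^+=\max_iy_i$ and $y^-=\min_iy_i$. Consider a nominal copula such that, for some $b>0$ and $0\le\beta<1$,

$$f(y)\le Ke^{-y^+-b(y^+-y^-)}\prod_i\eta(y_i),\qquad\eta(y)=(1-e^{-y})^{-\beta}.\tag{4.1}$$

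Such copulas satisfy the hypothesis of Theorem 3(ii), as does the independence copula.

For the survival Clayton copula with parameter $\kappa>0$, the pdf $f$ is proportional to $e^{\kappa\sum y_i}(\sum e^{\kappa y_i}-d+1)^{-d-1/\kappa}$. The expression in parentheses is at least $e^{\kappa y^+}$, so Equation (4.1) holds with $b=\kappa$ and $\beta=0$.

For the Gumbel copula with parameter $\kappa>1$, put $x_i=-\log(1-e^{-y_i})$ and $q=(\sum x_i^\kappa)^{1/\kappa}$. The cdf of $Y$ is $e^{-q}$. Differentiating it and using $e^{-y_i}\le x_i\le(1+x_i)e^{-y_i}$, we obtain

$$f(y)\le Ke^{\sum x_i-q}(1+q)^{d-1}q\prod_i(x_i/q)^\kappa\le Ke^{\sum x_i-q}(1+q)^{d-1+\kappa}e^{-\kappa y^++(\kappa-1)y^-}.$$

Since $q\ge\sum x_i/d$, Equation (4.1) holds with $b=\kappa-1$ and $\beta=1-1/(2d)$.

**Theorem 4.** *Suppose that the nominal copula is fixed and satisfies Equation (4.1). Then S(1) holds for every sequence of increasing events with $0<l\to0$. Consequently, both $\theta^\circ$ and $\tilde\theta$ have $N_\varepsilon\asymp\log(1/l)$, which is the smallest order in $\mathcal C$.*

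**Proof:** For $c>0$ and $p\ge1$ with $p\beta<1$, we have

$$\sup_t\int_0^\infty e^{-c|y-t|}\eta(y)^p\,dy<\infty.\tag{4.2}$$

We integrate Equation (4.1) separately for each choice of the largest coordinate, using $y^+-y^-\ge d^{-1}\sum_i(y^+-y_i)$. This shows that the nominal probability of $\{y^+>t,\ y^+-y^->k\}$ is at most $Ke^{-t-bk/2}$ for $t\ge1$.

The nominal probability of $\{y^+>t\}$ is at least $e^{-t}$. Taking $t=s-1$ and a large constant $k$, we see that $\{y^->s-1-k\}$ has nominal probability at least $e^{1-s}/2>l$. If $A$ contained a point with $y^+\le s-1-k$, it would contain this whole set. Therefore $y^+>s-1-k$ on $A$, and Equation (4.1) gives

$$\pi(y)\le K\prod_ie^{-c|y_i-s|}\eta(y_i).\tag{4.3}$$

We take $y^0=s\mathbf 1$ and $n=\mathbf 1$. By Equations (4.2) and (4.3), every moment of $Y_i-s$ is bounded. For $y_i\ge s/2$, we have $\chi(y_i/s)\le2(y_i/s-1)^2$. The remaining region contributes at most $Ke^{-cs}\int_0^{s/2}\log^2(s/y)\eta(y)\,dy$ to $E\chi(Y_i/s)^2$, which is exponentially small. This proves (S1) and (S2).

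Finally, for $p>1$ with $p\beta<1$, we have $-H(Y)\le(p-1)^{-1}\int\pi^p=O(1)$, which is (S3). The last assertion follows from Theorems 1 and 3. □

Tail dependence of the sampling copula is not needed here, because the twisted marginals move the target from the tail of that copula into its interior.

### 4.2. Weibull sums

**Theorem 5.** *Let $L(X)$ be a fixed linear combination, with positive coefficients, of Weibull variables with shape parameters $a_i>1$. Suppose that the set $J$ of indices with the smallest shape parameter has at least two elements. Let $C_0$ be the Gaussian copula with a positive definite correlation matrix $R_0$ whose entries are nonnegative, and suppose that each row of $R_0$ has a positive entry in a column belonging to $J$. Then S($\sqrt s$) holds as $\gamma\to\infty$. Consequently, Theorem 2 applies, and*

$$\inf_{g\in\mathcal C}N_\varepsilon(g)\asymp N_\varepsilon(g_{\theta^\circ})\asymp\sqrt{\log(1/l)},\qquad N_\varepsilon(g_{\tilde\theta})\asymp\log(1/l).$$

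The assumptions cover independent variables with a common shape larger than 1, and the ten-dimensional example of Park *et al.* (2024). The proof combines a nonlinear Perron-Frobenius argument of the kind used by Boyd (1974) with the usual Laplace estimates near a dominating point (Breitung, 1984).

**Proof:** Write $Y_i=h(V_i)$, where $V$ follows $N(0,R_0)$ under the nominal distribution. Then the loss is $Q(V)$, where $Q(x)=\sum_ib_ih(x_i)^{\alpha_i}$ with $b_i>0$ and $\alpha_i=1/a_i$. Let $\alpha=\max_i\alpha_i<1$ and $|x|_0^2=x^TR_0^{-1}x$. As $t\to\infty$,

$$Q_t(x):=t^{-2\alpha}Q(tx)\to Q_\infty(x):=2^{-\alpha}\sum_{i\in J}b_i(x_i)_+^{2\alpha}.$$

The convergence is locally uniform on $\mathbb R^d$. The first two derivatives also converge locally uniformly on $(0,\infty)^d$.

*Step 1: the limiting problem.* Let $x$ maximize $Q_\infty$ on $\{|x|_0\le1\}$. By homogeneity, $|x|_0=1$. Adding $\delta>0$ times the $i$th column of $R_0$ to $x$ decreases no coordinate, and changes $|x|_0^2$ to $1+2\delta x_i+\delta^2$. If $x_i<0$, this produces an interior maximizer, so $x\ge0$. If $x_i=0$, the assumption on the rows shows that $Q_\infty$ increases by at least $c\delta^{\max(1,2\alpha)}$ for small $\delta$. Homogeneity permits only an increase of $O(\delta^2)$. Hence all $x_i$ are positive.

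It follows that $R_0\nabla Q_\infty(x)=\lambda x$, where $\lambda=2\alpha\max_{|x|_0\le1} Q_\infty$. For two maximizers $x$ and $x'$, this equation and the nonnegativity of $R_0$ give

$$\max_i|\log(x_i/x_i')|\le|2\alpha-1|\max_i|\log(x_i/x_i')|.$$

Thus the maximizer is unique, and we denote it by $\bar x$.

Let $G=\mathrm{diag}(\partial_iQ_\infty(\bar x)/\bar x_i)$. The nonnegative matrix $R_0G$ has the positive eigenvector $\bar x$, so its spectral radius is $\lambda$. Hence $0\preceq G\preceq\lambda R_0^{-1}$, and

$$\nabla^2Q_\infty(\bar x)=(2\alpha-1)G\prec\lambda R_0^{-1}.\tag{4.4}$$

*Step 2: quadratic growth.* Let $x^*$ minimize $|x|_0$ on $\{Q\ge\gamma\}$, and put $t=|x^*|_0$ and $x_t=x^*/t$. Then $t\to\infty$ and $x_t$ maximizes $Q_t$ on the unit ball. Thus $x_t\to\bar x$, and

$$\nabla Q_t(x_t)=\lambda_tR_0^{-1}x_t,\qquad\lambda_t\to\lambda.\tag{4.5}$$

We claim that, for large $t$,

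$$|x|_0^2-1\ge c|x-x_t|^2\quad\text{whenever }Q_t(x)\ge Q_t(x_t).\tag{4.6}$$

By Equations (4.4) and (4.5), the function $\lambda_t|x|_0^2/2-Q_t(x)$ is uniformly strongly convex on a fixed open ball about $\bar x$, and is stationary at $x_t$. This proves the claim in that ball. Outside the ball, the points in question satisfy $|x|_0^2\ge1+c$, since otherwise a subsequence would give a second maximizer of $Q_\infty$. For these points, $|x-x_t|^2\le K|x|_0^2\le K(|x|_0^2-1)$.

*Step 3: the conditional distribution.* Let $u=V-x^*$ and $q=u^TR_0^{-1}x^*$. On the rare event, Equation (4.6) gives $q+|u|_0^2/2\ge c|u|^2$, and therefore

$$(|V|_0^2-t^2)/2=q+|u|_0^2/2\ge c(|q|+|u|^2).\tag{4.7}$$

For $|u|\le1$, Taylor's formula gives $t^2\{Q_t(x_t+u/t)-Q_t(x_t)\}=\lambda_tq+O(1)$. Thus, for a large constant $K$, the event contains $\{|u|\le1,\ K\le q\le K+1\}$, whose volume is of order $1/t$. Together with Equation (4.7), this shows that $l\asymp t^{-1}e^{-t^2/2}$, so $s\sim t^2/2$. It also shows that the conditional pdf of $u$ is at most

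$$Kt\exp\{-c(|q|+|u|^2)\}.$$

Hence every moment of $q$ and $u$ is bounded, and $H(V)\ge-\log t-O(1)$.

We take $y_i^0=h(x_i^*)\asymp s$ and $n_i=(R_0^{-1}x^*)_i/h'(x_i^*)$. Since $h'(x_i^*)\asymp t$, Equation (4.5) shows that $n$ is nonnegative, bounded, and bounded away from 0 on $J$. From $0<h''<1$, we have

$$Y_i-y_i^0=h'(x_i^*)u_i+O(u_i^2),\qquad n^T(Y-y^0)=q+O(|u|^2).$$

This proves (S2) and $\|Y_i-y_i^0\|_2=O(\sqrt s)$.

On $\{|u_i|\le x_i^*/2\}$, we have $\chi(Y_i/y_i^0)\le Ku_i^2/t^2$ and $h'(V_i)\asymp t$. On its complement, both $\chi(Y_i/y_i^0)$ and $|\log h'(V_i)|$ are at most $Ku_i^2$, by $h\ge\Phi$ and $h'\ge\phi$. The complement has probability $O(t^{-p})$ for every $p$. This completes (S1), and gives

$$H(Y)=H(V)+\sum_iE\log h'(V_i)\ge(d-1)\log t-O(1),$$

which is (S3). The orders follow from Theorems 1 and 3. □

### 4.3. A loss with two modes

Without Condition S($\omega$), the pseudo-optimal parameter can lose much more than a power of $s$. The crude Monte Carlo simulation needs $O(1/l)$ samples, while the following lower bound exceeds every power of $1/l$.

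**Theorem 6.** *Let $d\ge3$, and let $X_1,\dots,X_d$ be independent standard exponential variables. With $a=(3,1,2,\dots,2)$ and $a'=(1,3,2,\dots,2)$, define the continuous and strictly increasing loss*

$$L(x)=\sum_ix_i+\max\Big\{\min_i\frac{x_i}{a_i},\ \min_i\frac{x_i}{a_i'}\Big\}.$$

*Then, for large $\gamma$,*

$$N_\varepsilon(g_{\tilde\theta})\ge\exp\{c\log^2(1/l)\},\qquad N_\varepsilon(g_{\theta^\circ})\le\{\log(1/l)\}^K,$$

*where $K$ depends on $d$ and $\varepsilon$.*

**Proof:** Here $Y=X$. Let $\gamma=(2d+1)t$, and write $y=ta+u$ and $q=\sum_iu_i$. The inequality $\sum_iy_i+\min_iy_i/a_i>\gamma$ says that $u_i>-a_iq$ for all $i$. Since $\sum_ia_i=2d$, it implies $q>0$ and $\sum_i|u_i|\le(1+4d)q$. The same holds for $a'$. As $A$ contains the open orthant above $ta$, we obtain $l\asymp e^{-2dt}$ and

$$\pi(y)\le e^{-c|y-ta|}+e^{-c|y-ta'|}.\tag{4.8}$$

Let $T=a$ if $Y_1>Y_2$, and $T=a'$ otherwise. Then $tT$ is the mode nearer to $Y$, and by symmetry each value of $T$ has probability $1/2$. As in the proof of Theorem 4, Equation (4.8) gives $\|Y_i-tT_i\|_2=O(1)$ and $\|\chi(Y_i/(tT_i))\|_2=O(s^{-2})$. Thus $\mu=2t\mathbf 1+O(1)$. For $\psi=\mu$, Equation (3.5) yields

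$$\|Z_i-\zeta(T_i/2)\|_2=O(1/s).$$

Let $z_+=\zeta(3/2)\approx0.762$ and $z_-=\zeta(1/2)\approx-0.270$, and recall that $z_0\approx0.337$. The two limiting values of $Z$ are $(z_+,z_-,z_0,\dots,z_0)$ and $(z_-,z_+,z_0,\dots,z_0)$. Both are orthogonal to

$$k=(z_0,z_0,-z_+-z_-,0,\dots,0)^T,$$

so $k^T\Sigma k=O(s^{-2})$. Also, $S\to\mathrm{diag}(\sigma,\sigma,z_0,\dots,z_0)$, where $\sigma=\{(z_+^2+z_-^2)/2\}^{1/2}>z_0$. Under $\pi$, therefore,

$$k^TSZ\to2\delta:=z_0(z_++z_-)(\sigma-z_0)>0\quad\text{in probability}.$$

Under $g_{\tilde\theta}$, the same variable is normal with mean 0 and variance $k^TSRSk=k^T\Sigma k=O(s^{-2})$. Thus the set $B=\{k^TSZ>\delta\}$ has $\pi(B)\to1$ and $g_{\tilde\theta}(B)\le e^{-cs^2}$. Equation (3.1) gives the first assertion.

Equation (4.8) also gives $H(Y)\ge-\log2$. Since $(\mu,I_d)$ is a candidate,

$$D(g_{\theta^\circ})\le1+\sum_i(1+\log\mu_i)-H(Y)\le d\log s+O(1).$$

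For any $g\in\mathcal C$, we have $E\log_+W\le D(g)+E(1/W)\le D(g)+1$. Markov's inequality then shows that $\pi(W>s^K)\le\varepsilon/4$ for $g=g_{\theta^\circ}$ and a large $K$. The second assertion follows from Equation (3.1). □

## 5. Conclusion

We studied the choice of the copula in the inverse transform likelihood ratio method with one-parameter beta marginals. Under Condition S($\omega$), the smallest order of the sample size over all copulas is $\log(1/l)/\omega$, and it is attained by adding a rank-one matrix to the covariance matrix of the normal scores. The pseudo-optimal parameter attains this order for the tail dependent models of Theorem 4, but needs its square for the Weibull sums of Theorem 5. With two modes, it can be much slower than the crude Monte Carlo simulation.

The constants in our bounds depend on the dimension and the accuracy, and we have not compared the schemes numerically at moderate thresholds. The upper bounds concern the mean absolute error and do not imply a finite variance. Further research may address the size of the pilot run, defensive mixtures that control the variance, and the selection among the sign vectors allowed by Theorem 2 when $d\ge3$.

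## References

Arbenz P, Cambou M, and Hofert M (2015). An importance sampling approach for copula models in insurance, arXiv:1403.4291.

Bai Y, Dieker AB, and Lam H (2023). Curse of dimensionality in rare-event simulation. In *Proceedings of the 2023 Winter Simulation Conference*.

Beh J and Morio J (2026). Defensive nonparametric importance sampling for rare event estimation in high dimension, arXiv:2612.24016.

Boyd DW (1974). The power method for $\ell^p$ norms, *Linear Algebra and its Applications*, **9**, 95–101.

Breitung K (1984). Asymptotic approximations for multinormal integrals, *Journal of Engineering Mechanics*, **110**, 357–366.

Chan JCC, Glynn PW, and Kroese DP (2011). A comparison of cross-entropy and variance minimization strategies, *Journal of Applied Probability*, **48A**, 183–194.

Chatterjee S and Diaconis P (2018). The sample size required in importance sampling, *The Annals of Applied Probability*, **28**, 1099–1135.

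Cheng S, Fuh C-D, and Pang T (2025). Efficient importance sampling for copula models, arXiv:2504.03242.

Deo A and Murthy K (2021). Achieving efficiency in black box simulation of distribution tails with self-structuring importance samplers, arXiv:2102.07060.

Hernández L, Tejero J, and Vinuesa J (2014). Maximum likelihood estimation of the correlation parameters for elliptical copulas, arXiv:1412.6316.

Juneja S and Shahabuddin P (2002). Simulating heavy tailed processes using delayed hazard rate twisting, *ACM Transactions on Modeling and Computer Simulation*, **12**, 94–118.

Kroese DP and Rubinstein RY (2004). The transform likelihood ratio method for rare event simulation with heavy tails, *Queueing Systems*, **46**, 317–351.

Li M, Reimann H, Schorlepp T, and Stadler G (2026). Beyond exponential tilting: Sharp asymptotics and improved importance sampling for rare events, arXiv:2610.27434.

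Park J-Y, Kang H-G, and Kim S (2024). An importance sampling for a function of a multivariate random variable, *Communications for Statistical Applications and Methods*, **31**, 65–85.

Sampford MR (1953). Some inequalities on Mill's ratio and related functions, *The Annals of Mathematical Statistics*, **24**, 130–132.
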